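# A Short Proof of Strong Convergence for the Gao–Guo Mixed-Equilibrium Algorithm, with a Corrected Parameter Condition

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Gao and Guo (2008) for a scheme that combines a mixed-equilibrium problem, finitely many nonexpansive mappings, and a variational inequality for a Lipschitz relaxed cocoercive mapping. As in their theorem, a common solution is assumed to exist and the equilibrium resolvent is assumed to be firmly nonexpansive. The proof rests on a single one-step estimate and uses neither weak limits nor asymptotic regularity. The published statement is false at both ends of its step-size interval. We prove it when the step sizes stay away from both ends and, more generally, under a parameter condition that is necessary for it to hold for all admissible data, apart from the trivial case of a one-point constraint set.

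## 1. Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $B:C\to H$, we write $\mathrm{VI}(C,B)$ for the set of points $q\in C$ with
$$\langle Bq,y-q\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
Such a point satisfies $P_C(q-sBq)=q$ for every $s\ge0$.

We use the following notions.

(1) $B$ is *relaxed $(u,v)$-cocoercive*, where $u,v>0$, if
$$\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2\quad\forall x,y\in C.\tag{1.2}$$
When $B$ is also $\mu$-Lipschitz, with $\mu>0$, we put
$$m=v-u\mu^2,\qquad \sigma=2m/\mu^2 .$$

(2) A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if, on its domain,
$$\|Sx-Sy\|^2\le\|x-y\|^2-\|(x-y)-(Sx-Sy)\|^2.\tag{1.3}$$
The projection $P_C$ has this property.

(3) Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *mixed-equilibrium problem* of Ceng and Yao [1] has the solution set
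$$\Omega=\{q\in C:\ \Theta(q,z)+\varphi(z)-\varphi(q)\ge0\ \ \forall z\in C\}.$$
For $r>0$, a differentiable function $K$, and $\eta:C\times C\to H$, its *resolvent* $T_r$ sends $x$ to the solution $y\in C$ of
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\quad\forall z\in C.\tag{1.4}$$

(4) The *$W$-mapping* [2] of nonexpansive mappings $T_1,\dots,T_N$ with weights $\lambda_{ni}\in(0,1]$ is given by
$$U_{n0}=I,\qquad U_{ni}=\lambda_{ni}T_iU_{n,i-1}+(1-\lambda_{ni})I,\qquad W_n=U_{nN}.\tag{1.5}$$

Building on Moudafi's viscosity method [3], Marino and Xu [4] studied the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n,$$
with $S$ nonexpansive, $f$ a contraction, and $A$ a strongly positive bounded linear operator. S. Takahashi and W. Takahashi [5] brought an equilibrium resolvent into the viscosity method. Qin et al. [6] combined these ingredients with a $W$-mapping and a projection step. Gao and Guo [7] then considered
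$$\begin{gathered}y_n=T_rx_n,\qquad \rho_n=P_C(y_n-s_nBy_n),\\ x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)W_n\rho_n .\end{gathered}\tag{1.6}$$

Their main result, [7, Theorem 2.2], assumes that $B$ is $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, that $T_r$ is firmly nonexpansive, and that
$$F=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\Omega\cap\mathrm{VI}(C,B)\ne\emptyset .$$
It takes $f$ and $A$ as above and places convexity, continuity, monotonicity, and coercivity conditions on $\Theta,\varphi,K,\eta$, which we will not need. Its parameters satisfy $\alpha_n,\beta_n\in(0,1)$ and
$$\begin{gathered}\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\\ \lambda_{n+1,i}-\lambda_{ni}\to0,\qquad\sum|s_{n+1}-s_n|<\infty,\qquad0\le a\le s_n\le b\le\sigma .\end{gathered}\tag{1.7}$$
The conclusion is that $\{x_n\}$ and $\{y_n\}$ converge strongly to $q=P_F(I-A+\gamma f)q$, the unique solution in $F$ of
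$$\langle(A-\gamma f)q,q-p\rangle\le0\quad\forall p\in F.\tag{1.8}$$
This is the optimality condition for minimizing $\frac12\langle Ap,p\rangle-h(p)$ over $F$, where $h'=\gamma f$.

The proof in [7] establishes boundedness, then $\|x_{n+1}-x_n\|\to0$, and then the vanishing of several residuals. It goes on to place weak cluster points in each of the three solution sets and ends with a recursion lemma.

Two later observations are closest to this paper. Saeidi [8] showed that, for $m>0$, the mapping $P_C(I-sB)$ is a contraction when $0<s<\sigma$, so that $\mathrm{VI}(C,B)$ is a single point. He noted that this applies to [7], but gave no new convergence proof for (1.6). Agarwal et al. [9] noticed, for related schemes, that $\|By_n-Bq\|\to0$ already forces $y_n\to q$. Applied to [7], this removes the weak-limit part of the proof but keeps the argument leading up to [7, (2.44)], including the proof of asymptotic regularity.

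We remove that argument as well. One step of (1.6) contracts the distance to $q$, up to an error of order $\alpha_n$, at a rate proportional to
$$\delta_n=s_n(\sigma-\lambda_{nN}s_n).\tag{1.9}$$
Convergence follows at once if $\liminf\delta_n>0$. Some condition on $\delta_n$ is unavoidable, because the published statement is false for $s_n\equiv0$ and for $s_n\equiv\sigma$, $\lambda_{nN}\equiv1$ (Example 2.5). Theorem 2.2 and Proposition 2.6 identify exactly the parameters in (1.7) for which it is true. Schemes without $B$, such as those in the corollaries of [7], are not treated.

The device of adding up the decreases of a squared distance, and then bounding the distance by residuals, comes from the theory of linearly regular operators [10, 11]. Inequality (2.7) below is a variant of the classical residual bound for strongly monotone variational inequalities [12]. Condition (2.8) resembles the necessary and sufficient noise conditions of stochastic approximation [13]. Sulaver [14] has related thresholds, with similar examples, for vanishing resolvent parameters. No result of these papers is assumed.

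We need the inequality
$$\Big\|\sum_{i=1}^3p_iw_i\Big\|^2\le\sum_{i=1}^3p_i\|w_i\|^2-p_1p_2\|w_1-w_2\|^2\qquad\Big(p_i\ge0,\ \sum p_i=1\Big).\tag{1.10}$$
It holds because $\sum p_i\|w_i\|^2-\|\sum p_iw_i\|^2=\sum_{i<j}p_ip_j\|w_i-w_j\|^2$. We also need two elementary lemmas.

**Lemma 1.1** (see [8, 9]). *Let $B$ be $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, with $m>0$. Then $\mathrm{VI}(C,B)$ has at most one point, and for $x,y\in C$ and $s\ge0$,*
$$\|Bx-By\|\ge m\|x-y\|,\qquad \|x-y-s(Bx-By)\|^2\le\big(1-\mu^2s(\sigma-s)\big)\|x-y\|^2 .$$

*Proof.* By (1.2), $\langle Bx-By,x-y\rangle\ge m\|x-y\|^2$. The Cauchy–Schwarz inequality gives the first estimate, and expanding the square gives the second. If $x$ and $y$ both solve (1.1), then $\langle Bx-By,x-y\rangle\le0$, so $x=y$. □

**Lemma 1.2.** *If $q\in F$, then $T_rq=q$, and $\|U_{ni}x-q\|\le\|x-q\|$ whenever $U_{ni}x$ is defined.*

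*Proof.* For $x=y=q$, the last term of (1.4) vanishes, and what remains says that $q\in\Omega$. The second claim follows from (1.5) by induction on $i$, since $T_i$ is nonexpansive and fixes $q$. □

## 2. One-step estimate and strong convergence

In [7], the mappings $T_i$ and $T_r$ are given on $C$, although $x_n$ may leave $C$. To cover every reading, we let them be given on a set $D$ with $C\subseteq D\subseteq H$, and we consider any sequences for which (1.6) makes sense and holds. Our assumptions are as follows.

(A1) $B$ is $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, with $m>0$.

(A2) The $T_i$ are nonexpansive, $T_r$ is a firmly nonexpansive mapping, and $F\neq\emptyset$.

(A3) $f:H\to H$ is Lipschitz, $A$ is bounded and linear, and $\gamma>0$.

(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $0\le s_n\le\sigma$, and $\theta\le\beta_n\le1-\theta$ for some $\theta>0$.

All of these follow from the hypotheses of [7, Theorem 2.2], except that (1.7) also permits $m=0$. That case forces $s_n\equiv0$, and the theorem is then false (Example 2.5).

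By Lemma 1.1, $F$ consists of a single point $q$. Put $t_n=\|x_n-q\|$, and note that $0\le\delta_n\le\sigma^2$.

**Lemma 2.1.** *Under (A1)–(A4), there are constants $c,L>0$ such that, for all $n$, we have $\|y_n-q\|\le t_n$ and*
$$t_{n+1}\le(1-c\delta_n)t_n+L\alpha_n(1+t_n).\tag{2.1}$$

*Proof.* Fix $n$, and write $s,\beta,\lambda,\delta$ for $s_n,\beta_n,\lambda_{nN},\delta_n$. Set
$$\begin{gathered}X=x_n-q,\qquad Y=y_n-q,\qquad G=Y-s(By_n-Bq),\\ R=\rho_n-q,\qquad Z=\beta X+(1-\beta)(W_n\rho_n-q).\end{gathered}$$
Since $T_rq=q$ and $P_C(q-sBq)=q$, inequality (1.3) and Lemma 1.1 give
$$\|Y\|^2\le\|X\|^2-\|X-Y\|^2,\tag{2.2}$$
$$\|G\|^2\le\|Y\|^2-\mu^2s(\sigma-s)\|Y\|^2,\tag{2.3}$$
$$\|R\|^2\le\|G\|^2-\|G-R\|^2.\tag{2.4}$$
In particular, $\|R\|\le\|Y\|\le t_n$.

By (1.5) and Lemma 1.2, $W_n\rho_n-q=(1-\lambda)R+\lambda V$ with $\|V\|\le\|R\|$. Thus $Z$ is a convex combination of $X$, $R$, and $V$, and (1.10) gives
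$$\|Z\|^2\le\beta\|X\|^2+(1-\beta)\|R\|^2-\beta(1-\beta)(1-\lambda)\|X-R\|^2.\tag{2.5}$$
Let $\Delta=(\|X\|^2-\|Z\|^2)/(1-\beta)$. Combining (2.2)–(2.5), we get
$$\Delta\ge\|X-Y\|^2+\mu^2s(\sigma-s)\|Y\|^2+\|G-R\|^2+\beta(1-\lambda)\|X-R\|^2,\tag{2.6}$$
where all four terms are nonnegative.

On the other hand, Lemma 1.1 and the triangle inequality give
$$sm\|Y\|\le\|Y-G\|\le\|Y-X\|+\|X-R\|+\|R-G\|.\tag{2.7}$$
Squaring this and using (2.6), we obtain $\beta(1-\lambda)s^2m^2\|Y\|^2\le3\Delta$. Also $\mu^2s(\sigma-s)\|Y\|^2\le\Delta$ by (2.6). Since $\delta=s(\sigma-s)+(1-\lambda)s^2$, it follows that
$$\delta\|X\|^2\le2\sigma^2\|X-Y\|^2+2\delta\|Y\|^2\le M\Delta,\qquad M=2\Big(\sigma^2+\frac1{\mu^2}+\frac3{\theta m^2}\Big).$$
With $c=\theta/(2M)$, we have $c\delta<1$ and $\|Z\|^2\le(1-2c\delta)\|X\|^2$. Hence $\|Z\|\le(1-c\delta)t_n$.

Finally, (1.6) reads
$$x_{n+1}-q=Z+\alpha_n\big(\gamma f(W_nx_n)-AW_n\rho_n\big).$$
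Both $W_nx_n$ and $W_n\rho_n$ lie within distance $t_n$ of $q$. By (A3), the last bracket therefore has norm at most $L(1+t_n)$ for a constant $L>0$. □

**Theorem 2.2.** *Assume (A1)–(A4), and suppose that one of the following holds:*

(i) *$\liminf\delta_n>0$;*

(ii) *$\sum\alpha_n=\infty$, and for every $\varepsilon>0$ there is $n_0$ such that*
$$\sum_{j=n}^k\alpha_j\le\varepsilon\Big(1+\sum_{j=n}^k\delta_j\Big)\quad\forall k\ge n\ge n_0.\tag{2.8}$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the only point $q$ of $F$. This point equals $P_F(I-A+\gamma f)q$, is the unique solution of (1.8) in $F$, and minimizes $\frac12\langle Ap,p\rangle-h(p)$ over $F$ for any potential $h$ of $\gamma f$.*

*Proof.* The last sentence is immediate from $F=\{q\}$. By Lemma 2.1, it suffices to show that $t_n\to0$.

(i) By (2.1), there is $\kappa\in(0,1)$ such that $t_{n+1}\le\kappa t_n+L\alpha_n$ for all large $n$. So $\{t_n\}$ is bounded and $\limsup t_n\le\kappa\limsup t_n$. Hence $t_n\to0$.

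(ii) Fix $\tau\in(0,1)$. If $t_j\ge\tau$, then $1+t_j\le2t_j/\tau$, and (2.1) gives $t_{j+1}\le t_j\exp(2L\alpha_j/\tau-c\delta_j)$. Apply (2.8) with $\varepsilon=c\tau/(4L)$. For large $n$, as long as $t_n,\dots,t_k\ge\tau$, we get
$$t_{k+1}\le t_n\exp\Big(\frac c2-\frac c2\sum_{j=n}^k\delta_j\Big).\tag{2.9}$$
Condition (ii) forces $\sum\delta_j=\infty$, so $t_l<\tau$ for infinitely many $l$. For large such $l$, (2.1) gives $t_{l+1}\le\tau+2L\alpha_l\le2\tau$. By (2.9), the following terms are at most $2\tau e^{c/2}$ until the sequence is below $\tau$ again. Thus $\limsup t_n\le2\tau e^{c/2}$, and $\tau$ was arbitrary. □

Condition (2.8) holds, for example, if $\alpha_n=o(\delta_n)$. In the notation of (1.7), case (i) gives the following.

**Corollary 2.3.** *The conclusion of [7, Theorem 2.2] holds under its hypotheses if $a>0$ and either $b<\sigma$ or $\sup_n\lambda_{nN}<1$. In these cases, the conditions on $\sum\alpha_n$, $\sum|s_{n+1}-s_n|$, and $\lambda_{n+1,i}-\lambda_{ni}$ may be dropped.*

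*Proof.* We have $\sigma\ge a>0$ and $\delta_n\ge a(\sigma-b\sup_k\lambda_{kN})>0$. Apply Theorem 2.2(i). □

**Remark 2.4.** The passage from (2.43) to (2.44) in [7] needs $2av/\mu^2-2bu-b^2>0$, which forces $0<a\le b<\sigma$. In this range our proof is shorter still. Indeed, (2.2)–(2.4) give $\|W_n\rho_n-q\|\le\kappa_0t_n$ with a constant $\kappa_0<1$. Hence $\|Z\|\le(1-\theta(1-\kappa_0))t_n$, and (2.5)–(2.7) are not needed.

It remains to show that nothing true in [7, Theorem 2.2] has been left out. In both constructions below, $H=C$ is finite-dimensional and
$$\Theta=0,\quad\varphi=0,\quad K(x)=\tfrac\mu2\|x\|^2,\quad\eta(x,y)=x-y,\quad A=I,\quad\gamma=1,\quad f\equiv1.\tag{2.10}$$
Then $T_r=I$ and $\Omega=H$. These data meet all the requirements of [7]; in the coercivity condition [7, (2.4)], take $z_x=x$ and $D_x=\{x\}$.

**Example 2.5.** Let $H=C=\mathbb R$, $B=I$, $\mu=u=1$, and $v=2$, so that $\sigma=2$. Let $N=1$ and $\lambda_{n1}=1$. Take either $s_n\equiv0$ and $T_1=I$, or $s_n\equiv2$ and $T_1=-I$. In both cases $F=\{0\}$, and (1.6) becomes
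$$x_{n+1}=\alpha_n+(1-\alpha_n)x_n.$$
Starting from $x_1=1$, we get $x_n=1$ for all $n$. The first choice also works with $v=1$, where $m=0$.

**Proposition 2.6.** *Let $u,v,\mu>0$ satisfy $0\le m\le\mu$, and let the parameters satisfy (1.7). If condition (ii) of Theorem 2.2 fails, then there are data on $H=C=\mathbb R^2$ that satisfy all hypotheses of [7, Theorem 2.2] with these constants and parameters, and for which $\{x_n\}$ does not converge to a point of $F$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and use (2.10). Let $Bx=\zeta x$, where $\operatorname{Re}\zeta=m$ and $|\zeta|=\mu$, so that (1.2) holds with equality. Let $T_i=I$ for $i<N$, and let $T_Nx=\omega x$, where $|\omega|=1$. Then $F=\{0\}$, and (1.6) becomes
$$x_{n+1}-x_n=\alpha_n(1-x_n)-(1-\beta_n-\alpha_n)d_nx_n,\tag{2.11}$$
where $d_n=1-(1-\lambda_{nN}+\lambda_{nN}\omega)(1-s_n\zeta)$.

By (1.7), $\{s_n\}$ converges. We choose $\omega$ so that $d_n=O(\delta_n)$. If $\sigma=0$ or $\lim s_n<\sigma$, take $\omega=1$, which gives $d_n=s_n\zeta=O(\delta_n)$. If $\lim s_n=\sigma>0$, take $\omega=(1-\sigma\zeta)^{-1}$, which has modulus $1$. Since $|1-s_n\zeta|\le1$,
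$$|d_n|=\big|\omega(\sigma-s_n)\zeta+(1-\lambda_{nN})(1-\omega)(1-s_n\zeta)\big|\le\mu(\sigma-s_n)+2(1-\lambda_{nN})=O(\delta_n).$$

Suppose that $x_n\to0$, and put $e_n=\sup_{j\ge n}|x_j|$. Sum (2.11) from $n$ to $k$ and take real parts. For some constant $M'$ and all large $n$, we get
$$\frac12\sum_{j=n}^k\alpha_j\le2e_n+M'e_n\sum_{j=n}^k\delta_j\quad\forall k\ge n.$$
Since $e_n\to0$, this yields (2.8), contrary to the hypothesis. □

The only case not covered by Proposition 2.6 is $m>\mu$, where Lemma 1.1 forces $C=\{q\}$. Then $Z=\beta_nX$, and the proof of Theorem 2.2(i) gives convergence for all parameters in (1.7).

## References

[1] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, no. 1, pp. 186–201, 2008.

[2] S. Atsushiba and W. Takahashi, "Strong convergence theorems for a finite family of nonexpansive mappings and applications," *Indian Journal of Mathematics*, vol. 41, no. 3, pp. 435–453, 1999.

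[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, no. 1, pp. 46–55, 2000.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, no. 1, pp. 43–52, 2006.

[5] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, no. 1, pp. 506–515, 2007.

[6] X. Qin, M. Shang, and Y. Su, "Strong convergence of a general iterative algorithm for equilibrium problems and variational inequality problems," *Mathematical and Computer Modelling*, vol. 48, no. 7-8, pp. 1033–1046, 2008.

[7] X. Gao and Y. Guo, "Strong convergence of a modified iterative algorithm for mixed-equilibrium problems in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2008, Article ID 454181, 23 pages, 2008.

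[8] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," arXiv:0909.4291, 2009.

[9] R. P. Agarwal, E. Soori, and D. O'Regan, "A simple proof for the algorithms of relaxed $(u,v)$-cocoercive mappings and $\alpha$-inverse strongly monotone mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 12, no. 2, pp. 327–333, 2021; arXiv:1802.02726.

[10] H. H. Bauschke, D. Noll, and H. M. Phan, "Linear and strong convergence of algorithms involving averaged nonexpansive operators," arXiv:1402.5460, 2014.

[11] A. Cegielski, S. Reich, and R. Zalas, "Regular sequences of quasi-nonexpansive operators and their applications," arXiv:1710.00534, 2017.

[12] J.-S. Pang, "A posteriori error bounds for the linearly-constrained variational inequality problem," *Mathematics of Operations Research*, vol. 12, no. 3, pp. 474–484, 1987.

[13] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Advances in Applied Probability*, vol. 28, no. 3, pp. 784–801, 1996.

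[14] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.
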